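# Sharp Bounds on the Interpolation Error of Conditional Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs, Cherian and Candès calibrate prediction sets over infinite-dimensional classes of covariate shifts by penalized quantile regression. Without randomization, their guarantee contains an error caused by the scores that the regression interpolates. We study the size of this error for i.i.d. data whose score has a bounded conditional density.

For bounded scores and a Lipschitz penalty of small weight $\lambda$ on $[0,1]^p$, the worst-case error, capped at one, has order $(\lambda n)^{-2/3}$ if $p=1$, $\lambda^{-1}\sqrt{\log(e+\lambda^2n)/n}$ if $p=2$, and $\lambda^{-1}n^{-1/p}$ if $p\ge3$. The lower bounds hold at every level $\alpha$. The upper bounds for $p\geq2$ assume that $\alpha$ is rational. It follows that, in every dimension, no fixed $\lambda$ lets the unrandomized method match the worst-case coverage rate of simple binning.

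For every kernel and design, the worst-case expected number of interpolated scores equals the linear dimension plus the effective dimension of the kernel, up to constants depending on $\alpha$. For the Gaussian kernel on a bounded domain and integrable scores, this improves the coverage guarantee from order $(\log n/n)^{1/3}$ to $(\log n)^p/n$.

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are i.i.d. and that we want a prediction set $\hat C(X_{n+1})$ for the unobserved $Y_{n+1}$. Informative coverage conditional on $X_{n+1}$ cannot be guaranteed without assumptions (Vovk, 2012; Barber et al., 2021). Gibbs, Cherian and Candès (2023), henceforth GCC, ask instead that
$$\mathrm{Err}(f):=\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]$$
be small for all re-weightings $f$ in a class $\mathcal F$.

Their method fits a quantile regression of the conformity scores over $\mathcal F$, with the test point included. For infinite-dimensional $\mathcal F$, it adds a penalty of weight $\lambda$. The coverage error then has two parts. One is a bias that vanishes with $\lambda$. The other, the *interpolation error*, arises because the fit passes exactly through some scores. It determines how small $\lambda$ can be, and hence how accurate the method can be.

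GCC bound the interpolation error in two cases:

- For a reproducing kernel Hilbert space (RKHS) plus $d$ linear features, the bound is $O(d\log n/(\lambda n))$ (their Proposition 1).
- For Lipschitz functions of $p$ variables, with $p$ and $d$ fixed, it is $O\big((\log n/(\lambda n^{\min\{1/2,1/p\}}))^{1/2}\big)$ (their Proposition 3).

They suspect that the second bound is loose, and give no lower bound for either. Randomization removes the error, but it can move the prediction set substantially (Gibbs et al., 2025). This article determines how far the two propositions can be improved.

### 1.1 Preview of contributions

As in both propositions, the conditional density of the score is assumed to be bounded above. We need no lower bound on it and no smoothness of its quantiles.

**Lipschitz functions.** For bounded scores and bounded re-weightings, we obtain the following worst-case orders. The first row is for small $\lambda$ and is capped at one. The other rows are over 1-Lipschitz re-weightings.

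| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Interpolation error | $(\lambda n)^{-2/3}$ | $\lambda^{-1}\sqrt{\log(e+\lambda^2n)/n}$ | $\lambda^{-1}n^{-1/p}$ |
| Total error at the best fixed $\lambda$ | $n^{-2/5}$ | $(\log n/n)^{1/4}$ | $n^{-1/(2p)}$ |
| Upper bound for binning | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/(p+1)}$ |

In the first two rows, the lower bounds concern actual coverage and hold for every $\alpha$. The matching upper bounds require rational $\alpha$ when $p\ge2$. In those dimensions, the correct interpolation rate is roughly the square of the earlier bound.

**Kernels.** The expected number of interpolated scores is at most $3d+2D$, where $D$ is the effective dimension. Uniform scores attain this order for every kernel and design. For bounded kernels, $d\log n/(\lambda n)$ therefore improves to $(d+1/\lambda)/n$, with no moment conditions.

### 1.2 Outline

Section 2 defines the interpolation error and reviews related work. Sections 3 and 4 treat kernels and Lipschitz functions. Section 5 draws consequences for the choice of penalty. Full proofs are in the Appendix.

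**Notation.** Put $m=n+1$, $\alpha_*=\min\{\alpha,1-\alpha\}$ and $\tau=\alpha_*/2$. The scores are $S_i=S(X_i,Y_i)$, and the pinball loss is $\ell(y,s)=\max_{-\alpha\le\eta\le1-\alpha}\eta(s-y)$. Positive constants $c,C$ may change between occurrences, and never depend on $m$ or $\lambda$.

## 2 The interpolation error

### 2.1 Warm-up: the dual formulation

For a penalty $\mathcal R$ on $\mathcal F$, let $R(v)=m\inf\{\mathcal R(g):g(X_i)=v_i\text{ for all }i\}$, with convex conjugate $R^*$. At the true test score, the regression of GCC has value
$$V(S)=\min_{v\in\mathbb R^m}\Big\{\sum_i\ell(v_i,S_i)+R(v)\Big\}=\max_{\eta\in[-\alpha,1-\alpha]^m}\big\{\langle\eta,S\rangle-R^*(\eta)\big\}.$$
Dual solutions are subgradients of the convex function $V$. Almost surely, then, the dual solution is unique and equals $\eta=\nabla V(S)$.

Put $\theta_i=\eta_i+\alpha\in[0,1]$. For any primal solution $\hat v$, we have $\theta_i=1$ if $S_i>\hat v_i$ and $\theta_i=0$ if $S_i<\hat v_i$. Hence
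$$N:=\#\{i:0<\theta_i<1\}\ \le\ N':=\#\{i:\hat v_i=S_i\}.$$

Throughout, $\hat C$ is the unrandomized set that GCC compute, their $\hat C_{\rm dual}$. It covers exactly when $\theta_m<1$. With $\varphi(t)=t\,\mathbf 1\{0<t<1\}$, this gives
$$\mathrm{Err}(f)=-\mathbb E[f(X_m)\eta_m]+\epsilon_{\rm int}(f),\qquad \epsilon_{\rm int}(f):=\mathbb E[f(X_m)\varphi(\theta_m)].\tag{2.1}$$
By exchangeability,
$$|\epsilon_{\rm int}(f)|\le \frac1m\mathbb E\Big[N\max_i|f(X_i)|\Big],\qquad \epsilon_{\rm int}(1)=\frac1m\mathbb E\sum_i\varphi(\theta_i).\tag{2.2}$$

If constants are unpenalized, then $\sum_i\eta_i=0$ and $\epsilon_{\rm int}(1)$ is exactly the marginal overcoverage. The primal set of GCC contains $\hat C$, so it inherits our lower bounds on overcoverage. For their randomized set, $\mathbb EN/m$ is the probability that the random seed decides whether the test point is covered.

### 2.2 General convex penalties

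Our lower bounds start from the observation that a regression which can fit noise must interpolate it.

**Lemma 1.** *Let $R:\mathbb R^k\to[0,\infty]$ be closed and convex with $R(0)=0$, and let $S_1,\dots,S_k$ be i.i.d. uniform on $[\alpha-1,\alpha]$. Let $\hat v$ be the minimizer of $\sum_i\ell(v_i,S_i)+R(v)$ of least Euclidean norm, and let $\bar v_i$ be $\hat v_i$ clipped to $[\alpha-1,\alpha]$. Put $\xi_i=\mathbf 1\{S_i>0\}-\alpha$ and $\rho(y)=\min\{\mathbb P(S_1>y),\mathbb P(S_1<y)\}$. Then*
$$\mathbb E[\rho(S_i)\mathbf 1\{\hat v_i=S_i\}]\ge\mathbb E[\xi_i\bar v_i],\qquad \sum_i\mathbb E[\xi_i\bar v_i]\ge\mathbb E\sup_v\Big\{\langle\xi,v\rangle-\frac{\|v\|^2}{2\alpha_*}-R(v)\Big\}.$$

The lemma alone does not give overcoverage, because an interpolated point with $\theta_i\in\{0,1\}$ contributes nothing to (2.1). We close this gap separately for each class.

### 2.3 Related work

Linear quantile regression generically interpolates $d$ points (Koenker and Bassett, 1978). For penalized fits, Koenker et al. (1994) and Li et al. (2007) use the interpolation count as the degrees of freedom. The same count governs the cost per step of the conformal path algorithm of Liu et al. (2025), who find it small in experiments. We know of no earlier matching finite-sample bounds for either class studied here.

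Gibbs et al. (2025) develop deterministic coverage corrections for linear quantile regression under proportional asymptotics. Areces et al. (2024) and Duchi (2025) study coverage conditional on the calibration sample. Min et al. (2026) study coverage conditional on the test point. These quantities differ from (2.1).

Our proofs borrow several ideas:

- The first inequality of Lemma 1 is a covariance argument of the kind used by Stein (1981) and Efron (2004). The second involves the offset Rademacher complexity of Liang et al. (2015).
- The effective dimension is standard in kernel learning (Zhang, 2005).
- Combining monotone sensitivity with a density bound resembles the isolation arguments of Beier and Vöcking (2006).
- For Lipschitz fits, we use lattice comparison (Topkis, 1978), the antichain argument of Erdős (1945), the matching theorem of Ajtai et al. (1984), and the Fourier method of Bobkov and Ledoux (2021).

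## 3 Sharp bounds for reproducing kernel Hilbert spaces

Let $\mathcal F$ consist of the functions $g_K+\Phi^\top\beta$, where $g_K$ lies in the RKHS of a kernel $K$. The penalty is $\lambda\|g_K\|_K^2$. Let $d$ be the rank of the matrix with rows $\Phi(X_i)^\top$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $(K(X_i,X_j)/m)_{i,j}$. For a density bound $B$, define
$$\gamma_j=\frac{B\mu_j}{2\lambda},\qquad D=\sum_j\min\{1,\gamma_j\}.$$

**Theorem 1.** *Fix any kernel and condition on any covariates. The following hold with $c,C$ depending only on $\alpha$.*

*(a) If the scores are independent with densities at most $B$, then $\mathbb EN\le2d+2D$, and $\mathbb EN'\le3d+2D$ for every choice of primal solution.*

*(b) If the scores are i.i.d. uniform on $[(\alpha-1)/B,\alpha/B]$, the least-norm solution $\hat v$ has $\mathbb EN'\ge c(d+D)$.*

*(c) For the scores in (b) and $d=0$,*
$$\mathbb E\sum_i\varphi(\theta_i)\ge c\sum_{j>CD}\min\{1,\gamma_j\}.$$
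*If also $\alpha=1/2$, the left side equals $\mathbb EN'/2$.*

Parts (a) and (b) identify the worst-case order of the count that GCC bound. Part (c) shows that, for $d=0$, the interpolation error itself has order $D/m$ whenever $\alpha=1/2$. It gives the same conclusion for every $\alpha$ when, for example, $\mu_j\asymp j^{-b}$ with $b>1$ and $1\le(B/\lambda)^{1/b}\le cm$.

Since $2D\le B\sup_xK(x,x)/\lambda$, part (a) and (2.2) give, for $d$ linear features,
$$|\epsilon_{\rm int}(f)|\le\frac{2d+B\sup_xK(x,x)/\lambda}{n+1}\,\mathbb E\max_i|f(X_i)|.$$

*Proof sketch of (a).* Each $\eta_i$ is monotone in $S_i$ and has range of length at most one. Its expected derivative is therefore at most $B$. If many more than $d+D$ dual coordinates were interior, the dual solution could move cheaply in many directions. These derivatives would then be too large.

## 4 Sharp bounds for Lipschitz functions

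Now let $\mathcal F$ be the Lipschitz functions on $[0,1]^p$, with penalty $\lambda\,\mathrm{Lip}(g)$. Let $\mathcal P_B$ be the set of laws of $(X,S)$ on $[0,1]^p\times[-2,2]$ under which $S\mid X$ has density at most $B$. The score range is only a normalization. Define
$$r_p(m,\lambda)=1\wedge\begin{cases}(\lambda m)^{-2/3},&p=1,\\ \lambda^{-1}\sqrt{\log(e+\lambda^2m)/m},&p=2,\\ \lambda^{-1}m^{-1/p},&p\ge3.\end{cases}$$

**Theorem 2.** *For every $\alpha\in(0,1)$ and $p\ge1$, there are $c,m_0>0$ with the following property. If $m\ge m_0$ and $0<\lambda\le\alpha_*/256$, then some law in $\mathcal P_1$ has*
$$\mathbb P(Y_{n+1}\in\hat C(X_{n+1}))\ge1-\alpha+c\,r_p(m,\lambda).$$

*Proof sketch.* Two nearby atoms with very different scores force the fitted Lipschitz constant to have order $1/\lambda$. The regression can then fit noise on a distant grid at no further cost, so Lemma 1 produces interpolated points. A third atom serves as a reservoir of observations. Moving one of them to the grid shifts a dual variable by $\alpha$ or $\alpha-1$, which prevents the interpolated points from concentrating near $\theta_i\in\{0,1\}$.

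**Theorem 3.** *Suppose that $p=1$ or that $\alpha$ is rational. For every law in $\mathcal P_B$ and $0<\lambda\le1$,*
$$\mathbb EN\le Cm\,r_p(m,\lambda),\qquad\text{and hence}\qquad|\epsilon_{\rm int}(f)|\le C\|f\|_\infty\, r_p(m,\lambda),$$
*where $C$ depends only on $\alpha,p,B$.*

*The bounds persist if an unpenalized term $\Phi^\top\beta$ is added, where $\Phi$ is bounded, has $d$ coordinates including an intercept, and satisfies $\inf_{\|\beta\|=1}\mathbb E|\Phi(X)^\top\beta|>0$. In that case $C$ also depends on $d$ and these two bounds, and for $p=2$ the logarithm in $r_2$ becomes $\log(e+m)$.*

*Proof sketch.* For $p\ge2$, we freeze the Lipschitz constant and bound the width of the interval of test scores that would be interpolated. A telescoping inequality controls this width by the generalization gaps of finitely many Lipschitz predictors. Stability of the dual solution in $\ell_1$ makes the bound uniform in the frozen constant. For $p=1$ this argument is too crude. There the fit is a chain of pieces with slopes $\pm L$, and we count the possible chains.

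## 5 Consequences for the choice of penalty

For the method of Section 4 with no linear term, fix $B\geq1$. Let $\mathcal W(m,\lambda)$ be the supremum of $|\mathrm{Err}(f)|$ over laws in $\mathcal P_B$ and 1-Lipschitz $f:[0,1]^p\to[0,1]$.

**Corollary 1.** *For every $\alpha$ and all large $m$,*
$$\inf_{\lambda>0}\mathcal W(m,\lambda)\ge c\begin{cases}m^{-2/5},&p=1,\\(\log m/m)^{1/4},&p=2,\\m^{-1/(2p)},&p\ge3.\end{cases}$$
*These orders are attained if $p=1$ or $\alpha$ is rational. By contrast, the unpenalized method run on the indicators of a regular partition into about $m^{p/(p+1)}$ cubes has worst-case error $O(m^{-1/(p+1)})$.*

The last method is Mondrian conformal prediction (Vovk et al., 2003). It is therefore polynomially more accurate on Lipschitz shifts, in the worst case, than the unrandomized Lipschitz method. Smooth kernels behave much better.

**Corollary 2.** *Let $K$ be a fixed Gaussian kernel on a bounded subset of $\mathbb R^p$, with $d$ linear features. Suppose that $\mathbb E|S|<\infty$ and that $S\mid X$ has density at most $B$. With $\lambda=m^{-2}$,*
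$$|\mathrm{Err}(f)|\le C\,\frac{d+(\log m)^p}{m}$$
*for all $f=f_K+\Phi^\top\beta$ with $\|f_K\|_K\le1$ and $\|f\|_\infty\le1$. Here $C$ depends on the kernel, the domain, $B$ and $\mathbb E|S|$.*

For comparison, balancing the $O(\sqrt\lambda)$ bias against Proposition 1 of GCC gives order $(\log m/m)^{1/3}$.

These results concern coverage and say nothing about set size. The lower bounds apply to the GCC method with $\lambda$ fixed in advance, not to arbitrary procedures. We have not proved Theorem 3 for irrational $\alpha$ when $p\ge2$.

## A Appendix

### A.1 Proof of Lemma 1

First add $t\|v\|^2$ to $R$. Omit the $i$th loss and minimize over all coordinates other than $v_i=y$. This gives a strongly convex function $J(y)$ that does not depend on $S_i$. The minimizer of $J+\ell(\cdot,S_i)$ is $S_i$ clipped to the interval between the minimizers of $J(y)+\alpha y$ and $J(y)-(1-\alpha)y$.

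As $t\downarrow0$, the solution converges to $\hat v$. Therefore
$$\hat v_i=\min\{\max\{S_i,a_i\},b_i\}\tag{A.1}$$
for extended reals $a_i\le b_i$ that depend only on the other scores. Given those scores, $\bar v_i$ equals a constant plus
$$\int_{\alpha-1}^\alpha\mathbf 1\{a_i\le y\le b_i\}\mathbf 1\{S_i>y\}\,dy.$$
Since $\mathbb E\xi_i=0$ and $\mathrm{Cov}(\xi_i,\mathbf 1\{S_i>y\})\le\rho(y)$, the first inequality follows.

For the second, we use
$$0\le\ell(y,S_i)-\ell(0,S_i)+\xi_iy\le(|y|-|S_i|)_+.$$
Clipping decreases the loss, and $R\ge0$. So for every $v$,
$$\langle\xi,\bar v\rangle\ge\sum_i\big[\ell(0,S_i)-\ell(\hat v_i,S_i)\big]-R(\hat v)\ge\langle\xi,v\rangle-\sum_i(|v_i|-|S_i|)_+-R(v).$$
Given $\xi$, each $|S_i|$ has density at most $1/\alpha_*$, so $(|v_i|-|S_i|)_+$ has conditional mean at most $v_i^2/(2\alpha_*)$. Take conditional expectations and optimize over $v$. ∎

### A.2 Proof of Theorem 1

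Multiplying the scores by $B$, we may assume that their densities are at most one. Write $\Phi$ for the design matrix, and put $G=B(K(X_i,X_j))_{i,j}/(2\lambda m)$, whose eigenvalues are the $\gamma_j$. The dual maximizes $\langle\eta,S\rangle-\frac12\eta^\top G\eta$ over the box, subject to $\Phi^\top\eta=0$. Every primal solution has the form $\hat v=G\eta+\Phi\beta$.

**Part (a).** As a function of $S_i$ alone, $V$ is convex with derivative in $[-\alpha,1-\alpha]$. It has a second-order expansion almost everywhere, and its second derivative $H_i$ integrates to at most one. Thus $\mathbb EH_i\le1$.

Let $I=\{i:0<\theta_i<1\}$, and let $z$ be supported on $I$ with $\Phi^\top z=0$. Then $\eta+tz$ is feasible for small $|t|$, so $\langle z,S-G\eta\rangle=0$. Using $\eta+tz$ as a dual candidate gives
$$V(S+te_i)\ge V(S)+t\eta_i+t^2\big(z_i-\tfrac12z^\top Gz\big).$$
Hence
$$H_i\ge2z_i-z^\top Gz.\tag{A.2}$$

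Take any decomposition $G=G_1+G_2$ into positive semidefinite matrices. Choose $\kappa_i>(G_2)_{ii}$ and put $\Lambda=\mathrm{diag}(\sqrt{\kappa_i})$. Let $\Pi$ be the orthogonal projection onto
$$\{\Lambda z:\ \mathrm{supp}\,z\subseteq I,\ \Phi^\top z=0,\ G_1z=0\}.$$
Apply (A.2) with $z=\kappa_i^{-1/2}\Lambda^{-1}\Pi e_i$, multiply by $\kappa_i$ and sum:
$$\sum_i\kappa_iH_i\ge2\,\mathrm{tr}\,\Pi-\mathrm{tr}(\Pi\Lambda^{-1}G_2\Lambda^{-1})\ge2(N-d-\mathrm{rank}\,G_1)-N.$$
The last step holds because $\Pi$ is dominated by the coordinate projection onto $I$, and $\Lambda^{-1}G_2\Lambda^{-1}$ has diagonal entries at most one. Taking expectations and letting $\kappa_i\downarrow(G_2)_{ii}$ gives
$$\mathbb EN\le2(d+\mathrm{rank}\,G_1)+\mathrm{tr}\,G_2.\tag{A.3}$$
Splitting the spectrum of $G$ at one yields $\mathbb EN\le2d+2D$.

On the set $J$ of interpolated indices, $S_J=(G\eta+\Phi\beta)_J$. Given $I$ and $J$, this places $S_J$ in one of finitely many affine spaces of dimension at most $N+d$. Thus $N'\le N+d$ almost surely.

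**Part (b).** In Lemma 1, take $v=G(\mathrm{Id}+G/\alpha_*)^{-1}\xi$. The expression in braces has mean at least
$$\frac{\alpha(1-\alpha)}2\sum_j\frac{\gamma_j}{1+\gamma_j/\alpha_*}\ge cD.$$
Taking instead $\alpha_*$ times the projection of $\xi$ onto the columns of $\Phi$ gives at least $cd$. Since $\rho\le1$, both quantities bound $\mathbb EN'$ from below.

**Part (c).** Now $R(v)=\frac12v^\top G^+v$ on the range of $G$, and is infinite elsewhere. So $\hat v$ is unique and $N'=N$ almost surely. If $\alpha=1/2$, negating the scores maps $\theta_i$ to $1-\theta_i$, which proves the last claim. For general $\alpha$, let
$$J=\{j:\hat v_j=S_j\text{ or }|\hat v_j|>\tau\}.$$

*Step 1: $J$ is small.* Let $w_j$ be the probability that $\hat v_j=S_j$ given the other scores, and let $\bar a_j$ be $a_j$ clipped to $[\alpha-1,\alpha]$. By (A.1), $|\bar v_j-\bar a_j|\le w_j$. A fixed $a\in[\alpha-1,\alpha]$ has $\mathbb E[\ell(a,S_j)-\ell(0,S_j)]=a^2/2$. Therefore
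$$0\ge\mathbb E\sum_j[\ell(\bar v_j,S_j)-\ell(0,S_j)]\ge\mathbb E\sum_j(\bar a_j^2/2-w_j).$$
It follows that $\mathbb E\|\bar v\|^2\le6\,\mathbb EN'$, and so $\mathbb E|J|\le CD$.

*Step 2: lowering one score.* Once the signs of the residuals are fixed, zeros included, $\hat v$ depends only on the interpolated scores. Given the signs and $\hat v$, the other scores are thus independent and uniform on their respective sides of the fit. For $j\notin J$, their densities are at most $1/\tau$.

Let $\Sigma=G(\mathrm{Id}+G/\tau)^{-1}$ and $u_j=\Sigma^{1/2}e_j$. Let $z_i$ be the component of $u_i$ orthogonal to all $u_j$ with $j\in J$, and put $t_i=\|z_i\|^2\le\tau$.

Fix $i\notin J$ with $S_i>\hat v_i$. The vector $h=-\Sigma^{1/2}z_i$ satisfies
$$h_J=0,\qquad h_i=-t_i,\qquad h^\top G^+h+\|h\|^2/\tau=t_i.$$
Regard $V$ and $\theta_i$ as functions of the $i$th score. At the score $\hat v_i$, the fit $\hat v$ is still optimal. At the score $\hat v_i-t_i$, use the candidate $\hat v+h$. The linear terms in the coordinates $j\ne i$ cancel, leaving
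$$V(\hat v_i-t_i)-V(\hat v_i)\le-(1-\alpha)t_i+Q_i,$$
where
$$Q_i=\tfrac12h^\top G^+h+\sum_{j\ne i}(|h_j|-|S_j-\hat v_j|)_+.$$
Hence $\int_{\hat v_i-t_i}^{\hat v_i}\theta_i(s)\,ds\ge t_i-Q_i$. The conditional mean of $Q_i$ is at most $t_i/2$.

The range of integration lies in $[\alpha-1,\alpha]$. Also $\theta_i(s)<1$ for $s<\hat v_i$. Indeed, $\theta_i(s)=1$ would force the fit to be $\hat v$, the unique solution when the $i$th loss is replaced by $-(1-\alpha)v_i$, and would then force $s\ge\hat v_i$. We conclude that
$$\mathbb E\sum_i\varphi(\theta_i)\ge\tfrac12\,\mathbb E\sum_{i:S_i>\tau}t_i.\tag{A.4}$$
Here we used that $t_i=0$ on $J$, and that $S_i>\tau$ implies $S_i>\hat v_i$ outside $J$.

*Step 3: eigenvalues.* Put $q=\lceil1/\tau\rceil$ and $k=\lfloor2q\,\mathbb E|J|\rfloor$. Cut $[\alpha-1,\alpha]$ into $q$ equal intervals, and let $T_l$ index the scores in the $l$th. All scores in the top interval exceed $\tau$. Define
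$$F_l=\min_{\dim E\le k}\sum_{i\in T_l}\mathrm{dist}(u_i,E)^2,$$
where $E$ ranges over linear subspaces.

The sum of the minimizing subspaces has dimension at most $qk$. So $\sum_lF_l\ge F:=\sum_{j>qk}\gamma_j/(1+\gamma_j/\tau)$. By symmetry, $\mathbb P(F_q\ge F/q)\ge1/q$. Markov's inequality gives $\mathbb P(|J|>k)\le1/(2q)$. The right side of (A.4) is therefore at least $F/(4q^2)$, which proves (c). ∎

### A.3 A complexity bound for Lipschitz functions

**Lemma 2.** *Let $p\ge2$, $0<A\le L$ and $x_1,\dots,x_k\in[0,1]^p$. Let the $\xi_i$ be independent and centered, with $|\xi_i|\le1$. Then*
$$\mathbb E\sup_{\mathrm{Lip}(w)\le L,\ |w|\le A}\frac1k\sum_i\xi_iw(x_i)\le C_pLk^{-1/p}\begin{cases}\sqrt{\log(e+kA^2/L^2)},&p=2,\\1,&p\ge3.\end{cases}$$

*Proof.* Extend $w$ to be even and 2-periodic in each coordinate. Parseval's identity gives
$$\sum_{z\in\mathbb Z^p}(L^2/A^2+|z|^2)|\hat w(z)|^2\le CL^2.$$
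Gaussian smoothing at scale $t=k^{-1/p}$ changes $w$ by at most $CLt$. Also $\mathbb E|\sum_j\xi_je^{\mathrm i\pi z\cdot x_j}|^2\le k$. By Cauchy–Schwarz, the expectation in the lemma is at most
$$CLt+\frac{CL}{\sqrt k}\Big(\sum_z\frac{e^{-t^2|z|^2}}{L^2/A^2+|z|^2}\Big)^{1/2}.$$
The sum is at most $C\log(e+A^2/(Lt)^2)$ for $p=2$, and at most $Ct^{2-p}$ for $p\ge3$. ∎

### A.4 Proof of Theorem 2

Write $r=r_p(m,\lambda)$. Lipschitz functions on a subset of the cube extend with the same constant, so we work only with their values on the sample.

**Step 1: the law.** Put $\delta=16\lambda/\alpha_*\le1/16$ and $L=2/\delta$. Let $M=\lceil mr\rceil$ if $p=1$, and $M=\lfloor m^{1/p}\rfloor^p$ otherwise. Put $\kappa=m/M\ge1$. Give probability $1/4$ to each of four groups:

- the *anchor* $0$, with scores uniform on $[-2,-1]$;
- the *anchor* $\delta e_1$, with scores uniform on $[1,2]$;
- the *reservoir* $e_1/4$;
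- a regular grid of $M$ equally likely *sites* in $[1/2,1]^p$, with spacing $h=M^{-1/p}/2$.

Scores in the last two groups are uniform on $[\alpha-1,\alpha]$. Let $\mathcal E_0$ be the event that each anchor has at least $m/8$ observations. Let $\mathcal E$ be the event that all four groups do. For large $m$, $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E_0$, consider a fit to the anchor observations and any subset of the others, with penalty $\lambda m\,\mathrm{Lip}(g)$. Its values lie in $[-2,2]$. If $g(\delta e_1)<1$, raising this value by a small $t$ saves at least $\alpha_*mt/8$ in loss and costs at most $\lambda mt/\delta=\alpha_*mt/16$ in penalty. Hence $g(\delta e_1)\ge1$, and likewise $g(0)\le-1$. Thus $\mathrm{Lip}(g)\ge L\ge32$.

The pair of anchors, the reservoir and the grid are at mutual distance at least $1/8$, so the Lipschitz constraints between them hold automatically. The optimal value is therefore a reservoir term plus the value without the reservoir. Differentiating shows that deleting the reservoir leaves the other dual variables unchanged almost surely. All fits below omit it.

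Condition on the covariates and the anchor scores. For fitted values $v$ at the grid observations, let $R(v)$ be the least possible anchor loss plus penalty, minus its minimum over $v$. Then $R$ is closed and convex. It vanishes whenever $v_i=w(X_i)$ with
$$\mathrm{Lip}(w)\le L,\qquad |w|\le1.\tag{A.5}$$
Apply Lemma 1 to this $R$, and keep its notation $\hat v,\bar v,\xi$.

**Step 2: fitting the noise.** We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\text{ on the grid}}\xi_i\bar v_i\Big]\ge cmr.\tag{A.6}$$
Condition on group labels that satisfy $\mathcal E$. By Lemma 1, it suffices to choose $w$ satisfying (A.5), depending on the covariates and $\xi$, with
$$\mathbb E\Big[\sum_i\xi_iw(X_i)-Cm\|w\|_\infty^2\Big]\ge cmr.$$

For a site $x$, let $\zeta_x=\sum_{X_i=x}\xi_i$. Then $\mathbb E\zeta_x^2\asymp\kappa$ and $\mathbb E\zeta_x^4\le C\kappa^2$, so $\mathbb E|\zeta_x|\ge c\sqrt\kappa$. Take $w(x)=t\,\mathrm{sign}(\zeta_x)$, where $t$ is a small constant times $\min\{\kappa^{-1/2},Lh\}$. This gives at least
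$$cm\kappa^{-1/2}\min\{\kappa^{-1/2},Lh\}.$$
For $p=1$ we have $\kappa^{-1}\asymp r$ and $Lh\ge c\sqrt r$, so (A.6) follows. It also follows for $p\ge3$, and for $p=2$ when $Lh$ is bounded below.

It remains to treat $p=2$ when $q=\lfloor(Lh)^{-1/2}\rfloor$ exceeds a large constant. The theorem of Ajtai et al. (1984), in dual form, states that $k\geq2$ i.i.d. uniform points $U_i$ in the unit square satisfy
$$\mathbb E\sup_{\mathrm{Lip}(w)\le1}\sum_i\big(w(U_i)-\mathbb Ew(U_i)\big)\ge c\sqrt{k\log k}.$$
Choose at least $cM/q^2$ blocks of $q\times q$ sites, at mutual distance at least $qh$. Each contains $k\asymp q^2$ observations with probability at least $1/2$. Rescaling and rounding to the grid, the corresponding expected supremum for such a block is at least
$$cqh\sqrt{k\log k}-Ckh\ge c'q^2h\sqrt{\log q}.$$

We may require $w$ to vanish at the center of the block. Symmetrization gives the same lower bound for $\sum_i\sigma_iw(X_i)$, with independent random signs $\sigma_i$. For an independent copy $\xi'$, the difference $\xi_i-\xi_i'$ has the law of $\sigma_i|\xi_i-\xi_i'|$. Jensen's inequality therefore gives the bound for $\sum_i\xi_iw(X_i)$ as well.

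Multiply the maximizer in each block by $L/2$. Together, these functions are $L$-Lipschitz and bounded by $Lqh\le\sqrt{Lh}$. They extend to the grid with the same bounds. The resulting $w$ gives at least
$$cmLh\sqrt{\log q}-CmLh\ge c'mr,$$
which proves (A.6).

**Step 3: discarding crowded sites.** Call a site *crowded* if it has more than $K_0\kappa$ observations, where $K_0\ge3$. Let $H$ count the observations at crowded sites. A Chernoff bound gives
$$\mathbb EH\le me^{1+\kappa-K_0\kappa}\le e^{3-K_0}M.$$
For $p=1$, these observations contribute at most $\mathbb EH\le2e^{3-K_0}mr$ to (A.6).

For $p\ge2$, comparison with the zero function shows that $\bar v$ is $2/\lambda$-Lipschitz. It is also bounded by one. Since $\sqrt k\,r_p(k,\lambda)$ is nondecreasing in $k$, Lemma 2 bounds the contribution by $Cr\,\mathbb E\sqrt{Hm}$.

Fix a large constant $K_0$. Let $\mathcal A$ be the event that $\mathcal E$ holds and $X_1$ is an uncrowded site. Lemma 1 and exchangeability now give
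$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\rho(S_1)\mathbf 1\{\hat v_1=S_1\}\big]\ge cr.\tag{A.7}$$

**Step 4: from interpolation to overcoverage.** Suppose that $\mathcal E_0$ holds and $X_1$ is a site. Let $J(y)$ be the optimal value without observation 1 and the reservoir, subject to $g(X_1)=y$. This function is finite, convex and does not depend on $S_1$. So $T=J'(S_1)+\alpha$ exists almost surely.

Adding observation 1 gives the value $\min_y\{J(y)+\ell(y,S_1)\}$. Therefore $\hat v_1=S_1$ implies $T\in[0,1]$, and $T\in(0,1)$ implies $\theta_1=T$. Writing $\epsilon=\mathbb E\varphi(\theta_1)=\epsilon_{\rm int}(1)$, we obtain
$$\epsilon\ge\mathbb E[\mathbf 1_{\mathcal A}\varphi(T)].\tag{A.8}$$

Starting from $\mathcal A$, move a reservoir observation $j$ to $X_1$ and keep its score. For fixed $j$, this map is injective, multiplies the joint density by $1/M$, and preserves $\mathcal E_0$. It changes $T$ to
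$$T_j=T+\alpha-\mathbf 1\{S_j>S_1\}.$$
Any resulting configuration arises from at most $K_0\kappa$ choices of $j$. Since $T$ does not depend on the reservoir scores,
$$K_0\kappa\,\epsilon\ge\frac1M\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{j\text{ in the reservoir}}\varphi(T_j)\Big]\ge\frac\kappa8\,\mathbb E\Big[\mathbf 1_{\mathcal A}\,\rho(S_1)\big(\varphi(T+\alpha)+\varphi(T+\alpha-1)\big)\Big].$$
For $T\in[0,1]$, we have $\varphi(T)+\varphi(T+\alpha)+\varphi(T+\alpha-1)\ge\alpha_*$. Combining this with (A.7) and (A.8) gives $(8K_0+1)\epsilon\ge c\alpha_*r$. Constants are unpenalized, so $\epsilon$ is the marginal overcoverage. ∎

### A.5 Proof of Theorem 3

Let $r$ be the claimed rate. We may assume $r<1$, so that $\lambda\ge1/m$.

#### A.5.1 Freezing the global parameters

Write a solution as $\hat g+\Phi^\top\hat\beta$. Comparison with zero gives $\hat L:=\mathrm{Lip}(\hat g)\le2/\lambda$, and bounds the average absolute fitted value by $C$. If there is no linear term, set $\hat\beta=0$ and $d=0$.

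If there is one, normalize $\hat g(0)=0$. Hoeffding's inequality on a fixed net of the unit sphere shows that $m^{-1}\sum_i|\Phi(X_i)^\top\beta|\ge c\|\beta\|$ for all $\beta$, outside an event of probability $Ce^{-cm}$. That event contributes $O(1)$ to $\mathbb EN$. Off it, $\|\hat\beta\|\le C/\lambda$.

Let $\Theta$ be the resulting range of $(L,\beta)$. On $\Theta$, the variables $Z_i=S_i-\Phi(X_i)^\top\beta$ satisfy $|Z_i|\le A$, where $A=2$ without a linear term and $A=C/\lambda$ with one. The *frozen problem* is
$$V_0(L,\beta)=\min_{\mathrm{Lip}(g)\le L}\sum_i\ell(g(X_i),Z_i)=\max_\eta\{\langle\eta,Z\rangle-L\|\eta\|_*\}.$$
Here $\eta$ ranges over vectors in $[-\alpha,1-\alpha]^m$ with sum zero, and
$$\|\eta\|_*=\sup_{\mathrm{Lip}(g)\le1}\sum_i\eta_ig(X_i)\le m\sqrt p.$$
The original dual solution satisfies $\Phi^\top\eta=0$ and $\|\eta\|_*\le\lambda m$. Its frozen objective at $(\hat L,\hat\beta)$ is thus at least $V-\lambda m\hat L=V_0(\hat L,\hat\beta)$, so it is optimal there.

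For an $L$-Lipschitz $g$, join $i$ and $j$ whenever $|g(X_i)-g(X_j)|=L\|X_i-X_j\|$. Call $i$ a *contact* if $g(X_i)=Z_i$.

**Lemma 3.** *Almost surely, for all $(L,\beta,g)$, the number of contacts exceeds the number of connected components containing a contact by at most $d+1$. For fixed $(L,\beta)$, almost surely no component has two contacts.*

*Proof.* Along a spanning tree of a component, $g(X_i)$ equals a constant plus $L$ times a signed sum of distances. Given the covariates, there are finitely many signed forests and contact sets. For each, the contact scores lie in a linear space with at most one parameter per component, plus $L$ and $\beta$. This has probability zero if the contacts outnumber the parameters. Fixing $(L,\beta)$ removes the last $d+1$ parameters. ∎

#### A.5.2 The case $p\ge2$

Let $q$ be the denominator of $\alpha$, and put $\chi(t)=t(1-t)$.

**Step 1: a smooth count.** The fit $\hat g$ maximizes $\sum_i\eta_ig(X_i)$ over $\hat L$-Lipschitz functions. Each component can be shifted slightly in either direction, so $\eta$ sums to zero on it. If the component has only one contact, that contact therefore has $\theta_i\in q^{-1}\mathbb Z$. By Lemma 3,
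$$N\le2(d+1)+2q\sum_i\chi(\theta_i).\tag{A.9}$$
This is our only use of rationality.

Put $\varepsilon=1/m$ and replace $\ell$ in the frozen problem by
$$\ell_\varepsilon(y,s)=\max_{-\alpha\le\eta\le1-\alpha}\{\eta(s-y)+\varepsilon\chi(\eta+\alpha)\}.$$
This loss is convex and continuously differentiable, and it equals $\ell$ when $|s-y|\ge\varepsilon$. Call the new optimal value $V_\varepsilon$. The dual objective gains the term $\varepsilon\sum_i\chi(\eta_i+\alpha)$. Its unique maximizer is $\eta_i^\varepsilon=\partial_s\ell_\varepsilon(g(X_i),Z_i)$, for any primal solution $g$.

Let $\Xi_k(L,\beta)=\sum_{i\le k}\chi(\eta_i^\varepsilon+\alpha)$ for this problem on $k$ i.i.d. observations. With $m$ observations, put $\Gamma=(V_\varepsilon-V_0)/\varepsilon$. Inserting each dual solution into the other problem gives
$$\sum_i\chi(\theta_i)\le\Gamma(\hat L,\hat\beta),\qquad\Gamma\le\Xi_m.$$
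The dual formulas show that $\Gamma$ is $Cm^2$-Lipschitz. Hence there is a deterministic net $\mathcal N\subset\Theta$, of size at most $m^C$, such that
$$\sum_i\chi(\theta_i)\le1+\max_{\mathcal N}\Xi_m.\tag{A.10}$$

**Step 2: stability.** Fix $(L,\beta)$. We claim that $|\Xi_{k+1}-\Xi_k|\le2$. Let $g,g'$ solve the smoothed problems on $k$ and $k+1$ observations, with dual solutions $\eta,\eta'$. Put $F_k(g)=\sum_{i\le k}\ell_\varepsilon(g(X_i),Z_i)$. Suppose that $u=\eta'_{k+1}\ge0$; the other case is symmetric.

The function $g'$ minimizes $F_k(g)-ug(X_{k+1})$ over $L$-Lipschitz $g$. Since
$$F_k(g\vee g')+F_k(g\wedge g')=F_k(g)+F_k(g')$$
and $F_k(g\wedge g')\ge F_k(g)$, the function $g\vee g'$ is also a minimizer. Each summand of $F_k$ is affine between two minimizers, so its derivative is the same at both. Thus $\eta_i'\le\eta_i$ for $i\le k$. Both dual vectors sum to zero, which gives
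$$\sum_{i\le k}|\eta_i'-\eta_i|=u\le1.$$
The claim follows because $\chi$ is 1-Lipschitz on $[0,1]$.

Replacing an observation therefore changes $\Xi_m$ by at most four. The bounded differences inequality and a union bound yield
$$\mathbb E\max_{\mathcal N}\Xi_m\le\max_{\mathcal N}\mathbb E\Xi_m+C\sqrt{m\log m}.\tag{A.11}$$
The last term is at most $Cmr$.

**Step 3: the mean at fixed $(L,\beta)$.** Let $\mathcal G$ be the $L$-Lipschitz functions bounded by $A+1$. By clipping, $\mathcal G$ contains a solution of the smoothed problem. Define
$$\omega_k(x,u)=\max_{g\in\mathcal G}\{ug(x)-F_k(g)\},\qquad\psi_{k,j}(x)=\frac{\omega_k(x,(j+1)\tau)-\omega_k(x,j\tau)}\tau.$$
The function $\omega_k$ is convex in $u$, and any maximizer gives a subgradient $g(x)$. It is also $|u|L$-Lipschitz in $x$. So $\psi_{k,j}$ is nondecreasing in $j$ and bounded by $A+1$. For $|j|\le j_0:=\lceil1/\tau\rceil+1$, it is $C/\lambda$-Lipschitz.

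Write $(x,z)=(X_{k+1},Z_{k+1})$, $\psi_j=\psi_{k,j}(x)$ and $\psi_j^+=\psi_{k+1,j}(x)$. A maximizer $g$ for $\omega_{k+1}(x,u)$ is also a maximizer for $\omega_k(x,u+\eta)$, where $\eta=\partial_s\ell_\varepsilon(g(x),z)$. This has two consequences.

First, taking $u=0$ shows that the fit to $k+1$ observations has $g(x)\in[\psi_{-j_0},\psi_{j_0}]$. This interval does not depend on $z$. The last observation contributes to $\Xi_{k+1}$ only if $|g(x)-z|<\varepsilon$. By exchangeability,
$$\frac{\mathbb E\Xi_{k+1}}{k+1}\le B\,\mathbb E[\psi_{j_0}-\psi_{-j_0}+2\varepsilon].\tag{A.12}$$

Second, take $u\in[j\tau,(j+1)\tau]$. If $g(x)<z-\varepsilon$, then $\eta=1-\alpha\ge2\tau$, so $g(x)\ge\psi_{j+1}$. If $g(x)>z+\varepsilon$, then similarly $g(x)\le\psi_{j-1}$. Averaging over $u$ gives
$$|\psi_j^+-z|\le\varepsilon+\mathrm{dist}(z,[\psi_{j-1},\psi_{j+1}]).$$
Now $|\psi_j-z|-\mathrm{dist}(z,[\psi_{j-1},\psi_{j+1}])$ is the length of $[\psi_j,\psi_{j+1}]\cap(-\infty,z]$ plus the length of $[\psi_{j-1},\psi_j]\cap[z,\infty)$. Summing over $j$ therefore gives
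$$\psi_{j_0}-\psi_{-j_0}\le\sum_{|j|\le j_0}\big(|\psi_j-z|-|\psi_j^+-z|\big)+C\varepsilon.\tag{A.13}$$

Let $\Psi_k=\sum_{|j|\le j_0}\mathbb E|\psi_{k,j}(X)-Z|$, where $(X,Z)$ is an independent observation. The terms $|\psi_j-z|$ have total mean $\Psi_k$. By exchangeability, the terms $|\psi_j^+-z|$ have the same mean as the corresponding empirical averages over all $k+1$ observations. For $m\le k<2m$, symmetrization, contraction and Lemma 2 show that their total mean is at least $\Psi_{k+1}-Cr$. Thus (A.12) and (A.13) give
$$\frac{\mathbb E\Xi_{k+1}}{2m}\le B(\Psi_k-\Psi_{k+1})+Cr.$$

Average this over $m\le k<m+\lceil\sqrt m\rceil$. The first term telescopes, and $0\le\Psi_k\le CA$. Step 2 gives $|\Xi_{k+1}-\Xi_m|\le2\lceil\sqrt m\rceil$. Hence
$$\mathbb E\Xi_m\le C(A\sqrt m+mr)\le Cmr.$$
Together with (A.9)–(A.11), this proves the theorem for $p\geq2$.

#### A.5.3 The case $p=1$

Generate $X_i=Q(W_i)$, where $Q$ is the quantile function of $X$ and the $W_i$ are i.i.d. uniform. Then draw the scores given the $X_i$. Relabel so that $W_1<\dots<W_m$, and put $\Delta_j=X_{j+1}-X_j$.

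For an interval $I$ of indices, let $g^I$ be the coordinatewise largest minimizer of $\sum_{i\in I}\ell(g_i,Z_i)$ subject to $|g_{j+1}-g_j|\le L\Delta_j$. The feasible set is closed under $\vee$ and $\wedge$, and
$$\ell(y\wedge y',z)+\ell(y\vee y',z')\le\ell(y,z)+\ell(y',z')\qquad(z\le z').$$
So $g^I$ exists and is nondecreasing in $Z$. It commutes with adding constants, and is therefore 1-Lipschitz in $Z$ for the supremum norm.

It is also positively homogeneous in $(Z,L)$. Multiplying $L$ by $t>0$ thus changes it by at most $2A|t-1|$. Finally, $g^I$ is within $2L$ of its value at $L=0$. Indeed, its first coordinate is the largest constant fit to scores perturbed by at most $L$.

Consequently there is a deterministic net $\mathcal N\subset\Theta$, geometric in $L$ and of size at most $m^C$, with the following property. Any parameter can be replaced by a point of $\mathcal N$ while changing every $g^I$ by at most $C/m$.

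**Step 1: chains.** Call $I$ *taut* if $g^I$ meets all its constraints with equality. If we cut $g^I$ at its slack constraints, each piece $I'$ carries the values $g^{I'}$. Otherwise, moving that piece slightly toward $g^{I'}$ would lower the loss or give a larger minimizer.

A *chain* is a partition of the indices into consecutive taut intervals $I_0,\dots,I_t$ such that, across each cut $j$, the adjacent fitted values differ by at most $2\Delta_j/\lambda+C/m$.

At $(\hat L,\hat\beta)$, the largest frozen solution gives a solution of the original problem, so it has at least $N$ contacts. By Lemma 3 it has at least $N-d-1$ taut pieces. Pass to the corresponding point of $\mathcal N$, and cut each piece again at its slack constraints. This shows that some point of $\mathcal N$ has a chain with $t\ge N-d-2$.

**Step 2: one piece.**

**Lemma 4.** *Fix $(L,\beta)\in\Theta$ and an interval $I$ of $k$ indices. Condition on $W$ at its two ends, and let $h$ be the distance between the corresponding covariates. For every Borel set $E\subset\mathbb R$,*
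$$\mathbb P(I\text{ is taut and }g^I\text{ starts in }E)\le C|E|\sqrt k\,\exp\{(h/\lambda)^{2/3}k^{1/3}\}.$$

*Proof.* Number the indices $1,\dots,k$. A taut fit has a contact, since otherwise it could be shifted upward at no cost. By Lemma 3, it almost surely has only one, say $i$. Put
$$U_j=\sum_{l\le j}\big(\mathbf 1\{l\ne i,\ Z_l>g_l\}-\alpha\big).$$
A feasible upward move must strictly increase the loss, and a feasible downward move cannot decrease it. Shifting the whole fit therefore gives
$$U_k=u_*:=\lceil\alpha k\rceil-1-\alpha k.$$
Shifting the prefix $1,\dots,j$ when $j<i$, and the suffix $j+1,\dots,k$ when $j\ge i$, gives
$$g_{j+1}=\begin{cases}g_j-L\Delta_j,&\text{if }j<i\text{ and }U_j\ge0,\ \text{ or if }j\ge i\text{ and }U_j>u_*,\\g_j+L\Delta_j,&\text{otherwise.}\end{cases}$$

For any starting value $g_1=y$, this recursion defines $g_j(y)$ and $U_j(y)$ without using $Z_i$. The event in the lemma, with contact $i$, requires $Z_i=g_i(y)$ for some $y\in E$ with $U_k(y)=u_*$.

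The difference $g_i(y)-y$ takes finitely many values, so $y\mapsto g_i(y)$ does not increase Lebesgue measure. The probability in the lemma is therefore at most
$$B\sum_{\text{contact}}\int_E\mathbb P(U_k(y)=u_*)\,dy.\tag{A.14}$$
In this sum we label the interior observations before sorting, so that they are i.i.d.

If $h/\lambda>\alpha_*/(16B)$ or $k$ is bounded, the trivial bound $Bk|E|$ suffices. Otherwise it is enough to show that each probability in (A.14) is at most $C/\sqrt k$.

The recursion stays in the band $[y-Lh,y+Lh]$. Each score lies in that band with probability at most $2BLh\le\alpha_*/4$. Condition on the two end observations, the position of the contact, and all observations in the band. By Chebyshev's inequality, these number at most $\alpha_*k/2$, except with probability $C/k$.

Generate the remaining $k'$ observations as follows. Draw a binomial count $b$. Take the first $b$ entries of an i.i.d. list of observations above the band, and the first $k'-b$ entries of an independent list below it.

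Fix both lists. Increasing $b$ by one removes an increment $-\alpha$ from the recursion and inserts an increment $1-\alpha$. Induction along the merged positions shows that $U$ can only rise and $g$ can only fall. In particular, $U_k(y)$ rises by at least one. So at most one value $b_0$ gives $U_k(y)=u_*$.

For that value, exactly $\lceil\alpha k\rceil-1$ scores are counted as above the fit. Hence $b_0\ge\alpha k/2-1$ and $k'-b_0\ge(1-\alpha)k/2$. Stirling's formula bounds the binomial probability of such a value by $C/\sqrt k$, uniformly in the success probability. ∎

**Step 3: counting chains.** Fix a point of $\mathcal N$ and cuts $j_1<\dots<j_t$. Given $W$ at the ends of all pieces, the pieces are independent. Let $k_l$ and $h_l$ be their sizes and lengths. Applying Lemma 4 successively, the conditional probability that they form a chain is at most
$$\prod_{l=1}^tC\Big(\frac{\Delta_{j_l}}\lambda+\frac1m\Big)\sqrt{k_l}\,\exp\{(h_l/\lambda)^{2/3}k_l^{1/3}\}.$$

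Put $\nu=\lambda^{-2/3}m^{1/3}=mr$. By Hölder's inequality, the exponents sum to at most $\nu$. By the arithmetic–geometric mean inequality, $\prod_l\sqrt{k_l}\le(m/t)^{t/2}$. Since $\sum_j\Delta_j\le1$,
$$\sum_{j_1<\dots<j_t}\prod_l\Big(\frac{\Delta_{j_l}}\lambda+\frac1m\Big)\le\frac{(2/\lambda)^t}{t!}.$$
The probability that some point of $\mathcal N$ has a chain with $t$ cuts is thus at most
$$m^Ce^\nu(C\nu/t)^{3t/2}.$$
Because $\nu\ge m^{1/3}$, this is at most $e^{-t}$ for $t\ge C'\nu$. Step 1 now gives $\mathbb EN\le C\nu$. ∎

### A.6 Proofs for Section 5

*Proof of Corollary 1.* Let $X$ be uniform on $\{0,e_1\}$, with scores uniform on $[-2,-1]$ at $0$ and on $[1,2]$ at $e_1$. Let $k$ be the number of observations at $0$. The dual maximizes $\langle\eta,S\rangle$ over the box, subject to $\sum_i\eta_i=0$ and $|\sum_{X_i=0}\eta_i|\le\lambda m$. Transferring dual mass from $0$ to $e_1$ always increases the objective, so
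$$-\sum_{X_i=0}\eta_i=\min\{\lambda m,\ \alpha k,\ (1-\alpha)(m-k)\}.$$
By (2.1), the re-weighting $f(x)=1-x_1$ has $\mathrm{Err}(f)\ge c\min\{\lambda,1\}$.

Together with Theorem 2, this gives $\mathcal W(m,\lambda)\ge c(\lambda+r_p(m,\lambda))$ for $\lambda\le\alpha_*/256$, and $\mathcal W(m,\lambda)\ge c$ for larger $\lambda$.

Conversely, $\|\eta\|_*\le\lambda m$ and exchangeability bound the first term of (2.1) by $\lambda$. Under the conditions of Theorem 3, we thus have $\mathcal W(m,\lambda)\le\lambda+Cr_p(m,\lambda)$. Since $r_p$ is nonincreasing in $\lambda$, solving $\lambda\asymp r_p(m,\lambda)$ gives the stated rates.

For a partition into $k^p$ cubes, $\eta$ sums to zero on each cube, and $N\le k^p$ almost surely. So (2.1) and (2.2) give $|\mathrm{Err}(f)|\le\sqrt p/k+k^p/m$. Take $k=\lceil m^{1/(p+1)}\rceil$. ∎

*Proof of Corollary 2.* Stationarity gives $m^{-1}\sum_i\eta_if(X_i)=2\lambda\langle\hat g_K,f_K\rangle_K$. Comparison with zero gives $\lambda\|\hat g_K\|_K^2\le m^{-1}\sum_i|S_i|$. The first term of (2.1) is therefore at most $2\sqrt{\lambda\mathbb E|S|}\le C/m$ in absolute value.

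For the second term, write
$$K(x,y)=e^{-a\|x\|^2-a\|y\|^2}\sum_{j\ge0}\frac{(2a\,x^\top y)^j}{j!}.$$
The terms with $j<q$ form a positive semidefinite kernel of rank at most $q^p$. The remainder is positive semidefinite, with diagonal at most $C^q/q!$ on the bounded domain. By (A.3),
$$\mathbb E[N\mid X_1,\dots,X_m]\le2d+2q^p+\frac{BC^q}{2\lambda\,q!}.$$
Taking $q=\lceil C'\log m\rceil$ with $C'$ large makes the last term bounded. The result follows from (2.2). ∎
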